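# Root-n Stochastic Approximation in a Hilbert Space without a Stability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

A smooth mapping $M$ of a real separable Hilbert space into itself is observed with error at points of our choice. Robbins–Monro procedures locate its root $\theta_o$ under a stability condition on the derivative $A=M'(\theta_o)$. We ask how much of this condition the problem itself requires. We give a single recursive procedure that is root-$n$ asymptotically normal and efficient for invertible $A$ in either of two cases: the spectrum of $A$ does not encircle the origin, or a sieve of dimension $k$ approximates $\theta_o$ to order $k^{-s}$ for some $s>1/2$. The errors may be $\theta$-dependent mixingales. This alternative is sharp. If the spectrum may encircle the origin and $0<s\le 1/2$, no procedure can guarantee a root-$n$ limit distribution, and the best rate is $n^{-s+o(1)}$. The main tool computes a Newton step in $k$ dimensions from $k^{1+\varepsilon}$ observations, too few to estimate the derivative.

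## I. INTRODUCTION

Suppose that an unknown mapping $M$ of a Hilbert space $H$ into itself has a root $\theta_o$, and that at each time $t$ we may choose a point $X_t$ and observe

$$Y_t=M(X_t)+U_t(Z_t,X_t),$$

where the error is driven by an exogenous process $\{Z_t\}$. The procedure of Robbins and Monro (1951) (RM) sets $X_{t+1}=X_t+a_tY_t$. Its iterates follow the differential equation $\dot\theta=M(\theta)$, so it is designed for roots that are stable for this equation.

When $H=\mathbb R^d$, stability is a requirement of the procedure and not of the problem. Ruppert (1985) estimates the Jacobian and obtains the rate $n^{-1/2}$ with no sign condition on $M$, and Wei (1987) uses a Jacobian estimate to attain efficiency. The distinction matters in economics, where a rational expectations equilibrium is usually regarded as learnable when it is stable (Marcet and Sargent (1989), Evans and Honkapohja (2001)). In a parametric model, an agent who can experiment is not confined to such equilibria.

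In infinite dimensions, the results known to us retain some form of stability. This is so for Walk (1977), Nixdorf (1984) and Yin and Zhu (1990). Chen and White (2002), henceforth CW, project the RM procedure onto subspaces of dimension $k(n)\le n$ and allow dependent errors. Their root-$n$ theory assumes a Liapunov functional (their A.3P), a spectrum of $A=M'(\theta_o)$ in a left half-plane (B.2), subspaces that are nearly invariant under $A$ (B.3(1)), and an approximation error $o(n^{-1/2})$ for $\theta_o$ (B.3(2)). Later efficient procedures assume convexity (Cardot, Cénac and Zitt (2013)) or contractivity (Mou et al. (2022)). The sieve procedures of Zhang and Simon (2022) and Chen, Hong, Luo and Zhang (2026) minimize a convex loss. We ask which of CW's conditions would be needed by *any* procedure using the same observations.

The difficulty is that the observations give no direct access to the adjoint $A^*$. For linear equations without errors, this is the subject of transpose-free linear algebra (Halikias, Hochstenbach and Townsend (2026); Chen, Epperly, Mahoney, Meyer and Urschel (2026)). It is classical that polynomials in $A$ approximate $A^{-1}$ when the spectrum does not separate $0$ from $\infty$ (see Nevanlinna (1993)). Dereziński, Epperly and Meyer (2026) show that a general $k\times k$ system requires at least $k/2$ products $Ax$. Of course $k$ exact products suffice, since they determine the matrix. With errors this argument is lost: estimating even one row from points in a bounded set can require of order $k^2$ observations (compare Shamir (2013)). Consistent Jacobian estimation thus limits the sieve to $k=o(n^{1/2})$. For a root with approximation error $k^{-s}$, that route calls for $s>1$.

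We show that the true threshold is $s=1/2$, and that it binds only when the spectrum encircles the origin. Section II defines our procedure and proves its almost-sure convergence without a Liapunov functional. Section III shows how it uses sieves of dimension nearly $n$, and proves asymptotic normality and efficiency. Section IV gives the rate for $s\le1/2$, a lower bound for all procedures, and the resulting necessary and sufficient condition. Section V summarizes. Proofs are in the Mathematical Appendix.

## II. ALMOST-SURE CONVERGENCE

Let $H$ be real, separable and infinite-dimensional, with inner product $(\cdot,\cdot)$ and a fixed orthonormal basis $\{e_j\}$. Let $P_k$ be the orthogonal projection onto $H_k=\operatorname{span}(e_1,\dots,e_k)$, with $H_0=\{0\}$. We write $\|\cdot\|_2$ for the $L_2(P)$ norm and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. The $Z_t$ take values in a Polish space, and all mappings are Borel. Put $\mathcal Z^t=\sigma(Z_1,\dots,Z_t)$, which is trivial for $t\le0$.

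A *model* consists of $M$, $\{U_t\}$ and the law of $\{Z_t\}$. A *procedure* chooses $X_t$ as a function of $(\xi,Y_1,\dots,Y_{t-1})$ and an estimate $\hat\theta_n$ as a function of $(\xi,Y_1,\dots,Y_n)$, where $\xi$ is a randomization independent of $\{Z_t\}$. As in CW's bounded truncated procedure, a bound $B$ on $\|\theta_o\|$ is known. Put $\Theta=\{\|\theta\|\le B\}$ and $\Theta^+=\{\|\theta\|\le B+1\}$.

**ASSUMPTION E.1:** (1) $M(\theta_o)=0$, $\|\theta_o\|<B$, and $M$ is bounded on $\Theta^+$.

(2) For every $\eta>0$, $\inf\{\|M(\theta)\|:\theta\in\Theta,\ \|\theta-\theta_o\|\ge\eta\}>0$.

Condition (2) says only that the root is identified. It follows from CW's Liapunov condition A.3 when the gradient of their functional is bounded on $\Theta$.

**ASSUMPTION E.2:** $M$ is Fréchet differentiable near $\theta_o$, its derivative is continuous at $\theta_o$, and $A=M'(\theta_o)$ has a bounded inverse.

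We write

$$\mu=1/\|A^{-1}\|,\qquad \kappa=\|A\|/\mu,\qquad \omega(\eta)=\sup\{\|M'(\theta)-A\|:\|\theta-\theta_o\|\le\eta\},$$

and fix $\eta_o>0$ so small that $\omega(\eta_o)$ is defined and $\omega(\eta_o)+\eta_o\le\mu/4$.

**ASSUMPTION E.3:** There are constants $\psi_m$ with $\sum_{m\ge0}\psi_m<\infty$ and $\mathcal Z^{t-m}$-measurable variables $\Psi_{t,m}$ such that, for all $t\ge1$ and $m\ge0$,

$$\sup_{\theta\in\Theta^+}\big\|E[U_t(Z_t,\theta)\mid\mathcal Z^{t-m}]\big\|\le\Psi_{t,m}\quad a.s.,\qquad \|\Psi_{t,m}\|_2\le\psi_m .$$

The expectations are computed from a regular conditional distribution of $Z_t$.

This is a mixingale condition. For $\theta$-dependent errors it is stronger than CW's, since the supremum lies inside the $L_2$ norm. It holds for $\theta$-independent adapted $L_2$-mixingales of size $-1$ with bounded constants. It also holds for centered $\theta$-dependent errors when the $Z_t$ are independent and the envelopes are bounded in $L_2$.

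The basic operation of our procedure is a *probe*. Given a center $c\in\Theta$, a finite-dimensional subspace $V$, a radius $h\in(0,1]$ and a length $p$, draw $p$ independent vectors $u_t$ uniformly from the unit sphere of $V$. Observe $Y_t$ at $X_t=c+hu_t$, and define $\hat A:V\to H$ by

$$\hat Av=\frac{\dim V}{ph}\sum_t(u_t,v)\,Y_t .$$

This is the one-point derivative estimate of Nemirovsky and Yudin (1983) and Flaxman, Kalai and McMahan (2005). If $V=\{0\}$, the observations are taken at $c$ and discarded.

Let $\{z_j\}$ be dense in $\Theta$, and put

$$n_i=\lceil e^{\sqrt i}\rceil,\qquad N_i=n_1+\dots+n_i,\qquad p_i=\lceil n_i/i^4\rceil .$$

The *Newton-type RM procedure* (NRM) starts from $c_1=0$. Stage $i=1,2,\dots$ has five steps. All its probes have length $p_i$ and the center $\bar c_i$ defined in Step 1. Ties are resolved by fixed measurable rules.

*Step 1 (measurement).* Take $n_i$ observations at $c_i$. Let $\bar c_i$ and $r_i$ be the averages of the $N_i$ points $X_t$ and observations $Y_t$ from Step 1 of stages $1,\dots,i$. Let $Q$ be the orthogonal projection onto $r_i^\perp$.

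*Step 2 (powers).* Put $v_0=r_i$. For $j=0,\dots,i-1$, probe $\operatorname{span}(v_j)$ with radius $1/i$ and put $v_{j+1}=\hat Av_j$.

*Step 3 (elimination).* For each $J=1,\dots,i$, put

$$\lambda=p_i^{1/(2^J+4)},\qquad d_j=\lfloor\lambda^{2^J-2^j}\rfloor,\qquad V_0=H_{d_0-1}+\operatorname{span}(\bar c_i).$$

For $j=0,\dots,J-1$, probe $V_j$ with radius $1/\lambda$. Let $V_{j+1}$ be spanned by orthonormal eigenvectors of $\hat A^*Q\hat A:V_j\to V_j$ belonging to its $d_{j+1}$ smallest eigenvalues, with $V_{j+1}=V_j$ if $\dim V_j\le d_{j+1}$. Since $d_J=1$, the last space has dimension at most one. Call it $L_J$.

*Step 4 (Newton step).* Let $V$ be the span of $v_0,\dots,v_i,L_1,\dots,L_i$, and probe it with radius $1/i$. Let $\hat x_i$ minimize $\|\hat Av-r_i\|$ over $v\in V$. Let $\tilde c_{i+1}$ be the point of $\Theta$ nearest to $\bar c_i-\hat x_i$.

*Step 5 (reset).* Score each of $\tilde c_{i+1},z_1,\dots,z_i$ by the norm of the average of $p_i$ new observations there. If the lowest score among the $z_j$ is more than $1/i$ below that of $\tilde c_{i+1}$, let $c_{i+1}$ be that $z_j$. Otherwise let $c_{i+1}=\tilde c_{i+1}$.

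The estimate is $\hat\theta_n=c_{i+1}$, where $i$ is the number of stages completed by time $n$. Here $n$ counts all observations. Steps 2–5 use a vanishing fraction of them, and $B$ is the only feature of the model that the procedure needs.

Steps 2–4 try to compute the Newton step $x_i=A^{-1}r_i$. The update $\bar c_i-x_i$ is the averaged form of the RM recursion with optimal gain (Lai and Robbins (1979)). Steps 2 and 4 are a noisy version of the Newton–Krylov method (Brown and Saad (1990)). Step 3 is, to our knowledge, new. It is loosely analogous to median elimination for bandit problems (Even-Dar, Mannor and Mansour (2006)), with subspaces in place of sets of arms.

**THEOREM 2.1:** Given NRM and Assumptions E.1–E.3, $\|\hat\theta_n-\theta_o\|\to0$ a.s.

## III. ASYMPTOTIC NORMALITY

The following lemma is the main technical result.

**LEMMA 3.1:** Given NRM and Assumptions E.1–E.3, there is a constant $C$ with the following property. Fix $i$ and $J\le i$, and put $\eta=\|\bar c_i-\theta_o\|+1/\lambda$. Outside an event of probability at most $CJ/\lambda$, if $\eta\le\eta_o$ then

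$$\operatorname{dist}(x_i,L_J)\le(3\kappa)^J\Big[\operatorname{dist}(x_i,V_0)+\frac2\mu\Big(\omega(\eta)+\frac1\lambda\Big)\|x_i\|\Big].$$

Thus $Jp_i$ observations reduce a space of dimension about $p_i^{1-5/(2^J+4)}$ to a line that approximates the Newton step almost as well. For large $J$, the first estimate $\hat A$ need not be close to $A$ in operator norm, but it has two weaker properties. It is accurate at any one vector fixed in advance, and its error is large on only a small fraction of the dimensions. Now $x_i$ spans the kernel of $QA$. By the first property, $Q\hat A$ nearly annihilates a good approximation to $x_i$. By the second, it nearly annihilates few other directions. Discarding the rest leaves a smaller space, on which the next probe is more accurate.

To state the limit theorem we need two definitions and one more assumption. Spectra refer to the complexification of $H$.

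**DEFINITION 3.2:** (1) A set $D\subset\mathbb C\setminus\{0\}$ *encircles the origin* if it has a compact subset $F$ such that $0$ lies in a bounded component of $\mathbb C\setminus F$.

(2) The root has *smoothness* $s\ge0$ if $\|\theta_o-P_k\theta_o\|=O(k^{-s})$.

**ASSUMPTION E.4:** (1) $\|U_t(Z_t,\theta)-U_t(Z_t,\theta_o)\|\le\phi_t\|\theta-\theta_o\|$ for all $\theta\in\Theta$, where $\sup_t\|\phi_t\|_2<\infty$.

(2) $n^{-1/2}\sum_{t\le n}U_t(Z_t,\theta_o)\Rightarrow\mathcal N(0,S)$ in $H$.

Condition (1) follows from CW's B.7(2). Chen and White (1998) give sufficient conditions for (2).

**THEOREM 3.3:** Given NRM and Assumptions E.1–E.4, suppose that either

(a) $\operatorname{spec}(A)$ does not encircle the origin; or

(b) $\theta_o$ has smoothness $s>1/2$.

Then

$$n^{1/2}(\hat\theta_n-\theta_o)=-A^{-1}n^{-1/2}\sum_{t=1}^nU_t(Z_t,\theta_o)+o_P(1)\ \Rightarrow\ \mathcal N\big(0,\,A^{-1}S(A^{-1})^*\big).$$

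We call a procedure with this expansion *efficient*. To see why, let $M$ be affine with $A$ known, and let the errors be i.i.d. Gaussian and free of $\theta$. Then the vectors $X_t-A^{-1}Y_t=\theta_o-A^{-1}U_t$ form a Gaussian location sample, and the leading term above is the normalized error of its mean.

CW's Assumption B.2 implies (a). Under B.2, their root-$n$ limit covariance $K$ solves $\bar AK+K\bar A^*=-S$ with $\bar A=A+I/2$. Substitution gives

$$K-A^{-1}S(A^{-1})^*=\int_0^\infty e^{u\bar A}(I+A^{-1})S(I+A^{-1})^*e^{u\bar A^*}\,du\ \ge\ 0 .$$

Condition (b) is their B.3(2), in the root-$n$ case, for $k(n)=\lfloor n^a\rfloor$ and some $a<1$. So CW impose a spectral condition and an approximation condition together, whereas one of them is enough. No relation between $A$ and the sieve is needed.

**REMARK 3.4:** The proof under (b) does not use Step 2. If that step is omitted and the $z_j$ are chosen in $\bigcup_kH_k$, all points $X_t$ lie in the sieve, and the observations are used only through their inner products.

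**EXAMPLE 3.5:** Let $\Pi$ be the conditional expectation operator of a stationary Markov state, acting on $L_2$. The equation $\theta=y+\alpha\Pi\theta$ corresponds to $M(\theta)=y+\alpha\Pi\theta-\theta$. Let $\alpha>1$ and $1/\alpha\notin\operatorname{spec}(\Pi)$. The root is unstable, since $A$ has the eigenvalue $\alpha-1$. If $\Pi$ is compact or self-adjoint, then (a) holds. If the state moves by an irrational rotation of the circle, then $\operatorname{spec}(A)$ is the circle of radius $\alpha$ about $-1$, and (a) fails. In that case (b) holds in the trigonometric basis whenever $y$ has smoothness above $1/2$.

## IV. RATE OF CONVERGENCE AND A LOWER BOUND

When (a) and (b) both fail, the same procedure still adapts to the smoothness of the root.

**THEOREM 4.1:** Given NRM and Assumptions E.1–E.3, let $\theta_o$ have smoothness $s\in(0,1/2]$.

(i) For every $a<s$, $\|\hat\theta_n-\theta_o\|=O(n^{-a})$ a.s.

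(ii) If $\omega(\eta)=O(\eta^\gamma)$ for some $\gamma\in(0,1]$, then $\|\hat\theta_n-\theta_o\|=O(n^{-s}(\log n)^C)$ a.s., where $C$ depends only on $\kappa$ and $\gamma$.

The exponent $s$ cannot be improved. The next result applies the random orthogonal matrix argument of Dereziński, Epperly and Meyer (2026) at all scales at once, and uses a conformal map to move the spectrum into a prescribed region.

**THEOREM 4.2:** Let $D\subset\mathbb C\setminus\{0\}$ be open and symmetric about the real axis, and suppose that it encircles the origin. There is an integer $C_D$ with the following property. Take any procedure, any $\{U_t\}$ and $\{Z_t\}$, and any sequence $\delta_k\downarrow0$ with $\delta_1<B$. Then there is an affine mapping $M(\theta)=A(\theta-\theta_o)$ such that $\operatorname{spec}(A)\subset D$, $\|\theta_o\|<B$, $\|\theta_o-P_k\theta_o\|\le\delta_k$ for all $k\ge1$, and

$$\|(I-P_n)(\hat\theta_n-\theta_o)\|\ge\tfrac12\,\delta_{C_Dn}\quad\text{for all large }n,\quad a.s.$$

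The bound holds at one fixed mapping, and even when the errors vanish. In particular, with no smoothness the convergence in Theorem 2.1 can be arbitrarily slow, although $A$ has a bounded inverse. Combining Theorems 3.3 and 4.2 answers the question of the Introduction.

**COROLLARY 4.3:** Let $D\subset\mathbb C\setminus\{0\}$ be open and symmetric about the real axis, and let $s\ge0$. Consider all models satisfying E.1–E.4 in which $\operatorname{spec}(A)\subset D$ and $\theta_o$ has smoothness $s$. The following are equivalent.

(1) For some procedure, $n^{1/2}(\hat\theta_n-\theta_o)$ converges in distribution at every such model.

(2) NRM is efficient at every such model.

(3) Either $D$ does not encircle the origin, or $s>1/2$.

## V. SUMMARY

For a smooth mapping with an identified root and an invertible derivative, we have shown the following.

(1) Efficient estimation requires no Liapunov functional, no half-plane condition, and no compatibility between the derivative and the sieve.

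(2) The only obstacle is a spectrum that encircles the origin together with a root of smoothness $s\le1/2$.

(3) In that case the best exponent of convergence is $s$. One procedure attains the best exponent in all cases without knowing which case holds.

Several questions remain. We have not closed the logarithmic gap between Theorems 4.1(ii) and 4.2. Our results are asymptotic for a fixed model, and the schedule of NRM was chosen for ease of proof rather than for small samples. The procedure experiments away from its current estimate and uses the whole observation $Y_t$, whereas CW's recursion uses only a projection of it. We have also not treated errors whose variance grows with time, which CW allow, or feedback from $X_t$ to $Z_t$.

## VI. MATHEMATICAL APPENDIX

Below, $C$ denotes nonrandom constants that may depend on the model. In almost-sure statements, $o(y_i)$ means $y_i$ times a random sequence tending to zero a.s. Put $\mathcal G^t=\mathcal Z^t\vee\sigma(\xi)$, $\bar\psi=\sum_m\psi_m$ and $\sigma^2=2\psi_0\bar\psi$.

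Let $\tau_i$ be the nonrandom time at which stage $i$ ends, with $\tau_0=0$. Stage $i$ has $n_i+O(i^2p_i)=n_i(1+o(1))$ observations. Also $n_i\le N_i\le in_i$ and $n_{i+1}/n_i\to1$. Hence

$$\tau_i/N_i\to1,\qquad N_{i+1}/N_i\to1,\qquad \log N_i\sim\sqrt i,\qquad N_i/i^5\le p_i\le N_i. \tag{a.1}$$

**LEMMA A.1:** Let E.1–E.3 hold.

(i) Let $\mathcal I$ be a finite nonrandom set of times after $\tau$, and let $X_t\in\Theta^+$ be $\mathcal G^\tau$-measurable for $t\in\mathcal I$. Then $E\|\sum_{t\in\mathcal I}U_t(Z_t,X_t)\|^2\le\sigma^2|\mathcal I|$.

(ii) Consider a probe in NRM with $\dim V\le d$, where $d$ is nonrandom. Then $\hat A=A|_V+\Gamma+W$, where $\|\Gamma\|\le\omega(\|c-\theta_o\|+h)$ whenever $\|c-\theta_o\|+h\le\eta_o$. For any $y\in V$ with $\|y\|\le1$ that is determined before the probe begins,

$$E\|Wy\|^2\le\frac{Cd}{ph^2},\qquad E\|W\|_{HS}^2\le\frac{Cd^2}{ph^2}.$$

**PROOF:** (i) Since $\xi$ is independent of $\{Z_t\}$, E.3 gives

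$$\|E[U_t(Z_t,X)\mid\mathcal G^{t-m}]\|\le\Psi_{t,m} \tag{a.2}$$

for every $\mathcal G^{t-m}$-measurable $X\in\Theta^+$. Write $U_t=U_t(Z_t,X_t)$. For $t'\le t$ in $\mathcal I$ it follows that

$$|E[(U_t,U_{t'})\mid\mathcal G^{t'}]|\le\Psi_{t,t-t'}\Psi_{t',0}. \tag{a.3}$$

The right side has mean at most $\psi_{t-t'}\psi_0$. Summing over $t$ and $t'$ proves (i).

(ii) Let $\mathcal H$ be generated by the entire process $\{Z_t\}$ and the randomization used before the probe. Given $\mathcal H$, the $u_t$ are independent and uniform on the unit sphere of $V$. Define $\Gamma$ by

$$(A+\Gamma)v=h^{-1}(\dim V)\,E[(u_t,v)M(c+hu_t)\mid\mathcal H],\qquad v\in V.$$

If $\|c-\theta_o\|+h\le\eta_o$, then $M$ is differentiable and Lipschitz on the ball of radius $h$ about $c$ in $c+V$. By the divergence theorem, $(A+\Gamma)v$ is then the average of $M'(\cdot)v$ over this ball. This gives the bound on $\Gamma$.

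Put $w_t=(\dim V)(u_t,y)$, so that $E[w_t^2\mid\mathcal H]\le d$. We have

$$ph\,Wy=\sum_t\big\{w_tM(X_t)-E[w_tM(X_t)\mid\mathcal H]\big\}+\sum_tw_tU_t .$$

The terms of the first sum are centered and independent given $\mathcal H$, so its second moment is at most $pd\sup_{\Theta^+}\|M\|^2$. If the probe starts after time $\tau$, all its $w_t$ and $X_t$ are $\mathcal G^\tau$-measurable. Applying (a.3) and then conditioning on $\mathcal H$, we get

$$|E[w_tw_{t'}(U_t,U_{t'})]|\le E[\,|w_tw_{t'}|\,\Psi_{t,t-t'}\Psi_{t',0}]\le d\,\psi_{t-t'}\psi_0 .$$

So the second sum has second moment at most $\sigma^2pd$. This proves the bound on $Wy$. Summing it over an orthonormal basis of $V$ gives the last bound. ∎

**PROOF OF THEOREM 2.1:** By Lemma A.1(i), the probability that some score in Step 5 differs from the corresponding value of $\|M\|$ by more than $1/(2i)$ is at most $4i^2(i+1)\sigma^2/p_i$. This is summable. Thus a.s., for large $i$, all scores are accurate to $1/(2i)$. Whether or not a reset occurs, we then have

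$$\|M(c_{i+1})\|\le\min_{j\le i}\|M(z_j)\|+2/i,\qquad \|M(c_{i+1})\|\le\|M(\tilde c_{i+1})\|. \tag{a.4}$$

The first bound tends to zero, because $\{z_j\}$ is dense and $M$ is continuous at $\theta_o$. Now E.1(2) gives $c_i\to\theta_o$. ∎

We record two consequences. First, $\bar c_i\to\theta_o$ a.s. Second, a.s. for large $i$,

$$\|c_{i+1}-\theta_o\|\le4\kappa\|\tilde c_{i+1}-\theta_o\|\le4\kappa\|\bar c_i-\hat x_i-\theta_o\|. \tag{a.5}$$

The first inequality is trivial for large $i$ if $\|\tilde c_{i+1}-\theta_o\|>\eta_o$. Otherwise it follows from (a.4), since $\frac\mu2\|\theta-\theta_o\|\le\|M(\theta)\|\le2\|A\|\|\theta-\theta_o\|$ within distance $\eta_o$ of $\theta_o$. The second holds because projection onto $\Theta$ is nonexpansive.

The next lemma is deterministic.

**LEMMA A.2:** Let $x\in H$ and $r=Ax$, and let $Q$ be the orthogonal projection onto $r^\perp$. Let $V$ be finite-dimensional, let $y$ be the projection of $x$ onto $V$, and let $\hat A:V\to H$ be linear. Let $\varepsilon\le\mu/4$.

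(i) Suppose $\hat A=A|_V+\Gamma+W$ with $\|\Gamma\|\le\varepsilon$, $\|Wy\|\le\varepsilon\|x\|$ and $\|W\|_{HS}^2\le d'\mu^2/16$ for an integer $d'\ge1$. Form $V'$ from the $d'$ smallest eigenvalues of $\hat A^*Q\hat A$, as in Step 3. Then

$$\operatorname{dist}(x,V')\le3\kappa\operatorname{dist}(x,V)+4\varepsilon\|x\|/\mu .$$

(ii) Suppose $\|\hat A-A|_V\|\le\varepsilon$, and let $\hat x$ minimize $\|\hat Av-r\|$ over $V$. Then

$$\|\hat x-x\|\le3\kappa\operatorname{dist}(x,V)+2\varepsilon\|x\|/\mu .$$

**PROOF:** (i) We may assume $\dim V>d'$. We claim that the $(d'+1)$-th smallest eigenvalue is at least $\mu^2/4$. If not, then $\|Q\hat Av\|<\frac\mu2\|v\|$ for all nonzero $v$ in a subspace of dimension $d'+1$. That subspace contains one of dimension $d'$ on which $(\hat Av,r)=0$, and hence $Q\hat Av=\hat Av$. For nonzero $v$ there,

$$\|Wv\|\ge\|Av\|-\|\Gamma v\|-\|\hat Av\|>\tfrac\mu4\|v\| .$$

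Thus $\|W\|_{HS}^2>d'\mu^2/16$, a contradiction.

Expanding $y$ in eigenvectors now gives $\operatorname{dist}(y,V')\le(2/\mu)\|Q\hat Ay\|$. Since $QAx=0$,

$$\|Q\hat Ay\|=\|Q[A(y-x)+\Gamma y+Wy]\|\le\|A\|\,\|x-y\|+2\varepsilon\|x\| .$$

The result follows from the triangle inequality and $1+2\kappa\le3\kappa$.

(ii) The vector $\hat A\hat x$ is the orthogonal projection of $r$ onto $\hat AV$. Therefore

$$\tfrac\mu2\|\hat x-y\|\le\|\hat A(\hat x-y)\|\le\|r-\hat Ay\|\le\|A\|\,\|x-y\|+\varepsilon\|x\|,$$

and we conclude in the same way. ∎

**PROOF OF LEMMA 3.1:** Here $p=\lambda^{2^J+4}$ and $h=1/\lambda$. For $j<J$,

$$\frac{d_j}{ph^2}\le\lambda^{-3},\qquad \frac{d_j^2}{ph^2}\le\lambda^{2^J-2^{j+1}-2}\le\frac{2d_{j+1}}{\lambda^2}.$$

The projection $y$ of $x_i$ onto $V_j$ is determined before $V_j$ is probed. Apply Lemma A.1(ii) to $y/\|x_i\|$, taken as zero if $x_i=0$. By Markov's inequality, the bounds

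$$\|Wy\|\le\|x_i\|/\lambda,\qquad \|W\|_{HS}^2\le d_{j+1}\mu^2/16$$

hold for all $J$ probes outside an event of probability $CJ/\lambda$. If also $\eta\le\eta_o$, Lemma A.2(i) applies with $\varepsilon=\omega(\eta)+1/\lambda\le\mu/4$. It gives

$$\operatorname{dist}(x_i,V_{j+1})\le3\kappa\operatorname{dist}(x_i,V_j)+4\varepsilon\|x_i\|/\mu .$$

Iterate, using $\sum_{j<J}(3\kappa)^j\le(3\kappa)^J/2$. ∎

The next three lemmas are used for Theorems 3.3 and 4.1, and all assume E.1–E.3. Let $\mathcal I_l$ be the set of times in Step 1 of stage $l$, and put $\Delta_l=c_l-\theta_o$. Define

$$\bar U_i=\frac1{N_i}\sum_{l\le i}\sum_{t\in\mathcal I_l}U_t(Z_t,c_l),\qquad \bar R_i=\frac1{N_i}\sum_{l\le i}n_l[M(c_l)-A\Delta_l],$$

$$b_i=\frac1{N_i}\sum_{l\le i}n_l\|\Delta_l\|+N_i^{-1/2},\qquad \rho_i=\|\bar c_i-\hat x_i-\theta_o+A^{-1}\bar U_i\| .$$

Then

$$x_i=\bar c_i-\theta_o+A^{-1}(\bar R_i+\bar U_i). \tag{a.6}$$

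By Theorem 2.1, $\|M(c_l)-A\Delta_l\|=o(\|\Delta_l\|)$ a.s. Also $N_ib_i\to\infty$. Hence a.s., for large $i$,

$$\|\bar R_i\|=o(b_i),\qquad \|x_i\|\le C(b_i+\|\bar U_i\|),\qquad \rho_i\le\|\hat x_i-x_i\|+o(b_i). \tag{a.7}$$

**LEMMA A.3:** (i) $\|\bar U_i\|_2=O(N_i^{-1/2})$, and $\|\bar U_i\|=O(iN_i^{-1/2})$ a.s.

(ii) If E.4(1) holds and $i=i(n)$ is defined by $\tau_i\le n<\tau_{i+1}$, then

$$n^{1/2}\bar U_i=n^{-1/2}\sum_{t\le n}U_t(Z_t,\theta_o)+o_P(1).$$

**PROOF:** (i) Let $F_l=\sum_{t\in\mathcal I_l}U_t(Z_t,c_l)$. Lemma A.1(i) gives $\|F_l\|_2^2\le\sigma^2n_l$, and (a.2) gives $\|E[F_l\mid\mathcal G^{\tau_{l-1}}]\|_2\le\bar\psi$. The differences $F_l-E[F_l\mid\mathcal G^{\tau_{l-1}}]$ are orthogonal. Thus

$$\Big\|\sum_{l\le i}F_l\Big\|_2\le\sigma N_i^{1/2}+i\bar\psi=O(N_i^{1/2}).$$

The almost-sure bound follows from Chebyshev's inequality and the Borel–Cantelli lemma.

(ii) Fix $\eta>0$, and repeat this argument for the summands

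$$1\{\|\Delta_l\|\le\eta\}\,[U_t(Z_t,c_l)-U_t(Z_t,\theta_o)].$$

The right side of (a.3) can now be replaced by $2\Psi_{t,t-t'}\,\eta\phi_{t'}$. So their total over stages $l\le i$ has $L_2$ norm at most $C(\eta N_i)^{1/2}+2i\bar\psi$. Almost surely only finitely many indicators vanish, and $\eta$ is arbitrary. Hence replacing each $c_l$ by $\theta_o$ changes $N_i\bar U_i$ by $o_P(N_i^{1/2})$.

By (a.1), the times $t\le n$ outside $\mathcal I_1\cup\dots\cup\mathcal I_i$ form a nonrandom set of size $o(n)$. By Lemma A.1(i), they contribute $o_P(n^{1/2})$ to $\sum_{t\le n}U_t(Z_t,\theta_o)$. Finally, $N_i/n\to1$. ∎

**LEMMA A.4:** (i) If $\operatorname{spec}(A)$ does not encircle the origin, then $\rho_i=o(b_i+\|\bar U_i\|)$ a.s.

(ii) Let $J_i$ be nonrandom, and let $\lambda_i$ be the corresponding value of $\lambda$ in stage $i$. Suppose that $J_i\le i$ and $\lambda_i\ge i^3$ for large $i$. Put

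$$k_i=\lfloor p_i/\lambda_i^5\rfloor-1,\qquad \varepsilon_i=\omega(\|\bar c_i-\theta_o\|+1/\lambda_i)+1/\lambda_i .$$

Then a.s., for large $i$,

$$\rho_i\le o(b_i+\|\bar U_i\|)+C(3\kappa)^{J_i}\Big[\|(I-P_{k_i})\theta_o\|+\|(I-P_{k_i})A^{-1}\bar U_i\|+\|\bar R_i\|+\varepsilon_i(b_i+\|\bar U_i\|)\Big].$$

**PROOF:** Steps 2 and 4 contain $i+1$ probes, each of radius $1/i$ and dimension at most $2i+1$. By Lemma A.1(ii), the probability that $\|W\|_{HS}>1/i$ for one of them is $O(i^7/p_i)$, which is summable. So a.s., for large $i$, all of them satisfy

$$\|\hat A-A|_V\|\le\varepsilon_i':=\omega(\|\bar c_i-\theta_o\|+1/i)+1/i\to0 .$$

With $V$ the space of Step 4, Lemma A.2(ii) and (a.7) give

$$\rho_i\le3\kappa\operatorname{dist}(x_i,V)+o(b_i+\|\bar U_i\|). \tag{a.8}$$

(i) The spectrum of $A$ in the closed algebra generated by $I$ and $A$ is the union of $\operatorname{spec}(A)$ and some bounded components of its complement (Rudin (1991), Theorem 10.18). It therefore omits $0$. So for each $\eta>0$ there is a polynomial $\pi$ with $\|\pi(A)-A^{-1}\|\le\eta$. Taking real parts, we may assume that its coefficients are real.

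Induction on $j$ gives

$$\|v_j-A^jr_i\|\le\big[(\|A\|+\varepsilon_i')^j-\|A\|^j\big]\|r_i\| .$$

Hence $\operatorname{dist}(x_i,V)\le(\eta+o(1))\|r_i\|$. Since $\eta$ is arbitrary and $\|r_i\|\le\|A\|\|x_i\|$, the claim follows from (a.7) and (a.8).

(ii) Since $\sum_iJ_i/\lambda_i<\infty$ and $\bar c_i\to\theta_o$, the bound of Lemma 3.1 with $J=J_i$ holds a.s. for large $i$. The corresponding space $V_0$ is $H_{k_i}+\operatorname{span}(\bar c_i)$. By (a.6),

$$\operatorname{dist}(x_i,V_0)\le\|(I-P_{k_i})\theta_o\|+\|(I-P_{k_i})A^{-1}\bar U_i\|+\|\bar R_i\|/\mu .$$

As $L_{J_i}\subset V$, the claim follows from (a.7) and (a.8). ∎

A constant sequence $J_i=J$ is allowed in (ii). Then $k_i=N_i^{1-5/(2^J+4)+o(1)}$ by (a.1), and $\varepsilon_i\to0$. Using (a.7), we obtain a.s., for large $i$,

$$\rho_i\le o(b_i+\|\bar U_i\|)+C(3\kappa)^J\big[\|(I-P_{k_i})\theta_o\|+\|(I-P_{k_i})A^{-1}\bar U_i\|\big]. \tag{a.9}$$

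**LEMMA A.5:** Suppose that a.s., for large $i$, $\|\Delta_{i+1}\|\le o(b_i)+\zeta_i$, where $\zeta_i\ge0$.

(i) If $\zeta_i=O(i^qN_i^{-a})$ a.s., with $q\ge0$ and $0<a\le1/2$, then $b_i$ and $\|\Delta_{i+1}\|$ are $O(i^qN_i^{-a})$ a.s.

(ii) If $E\zeta_i\le CN_i^{-1/2}$, then $b_i=O_P(N_i^{-1/2})$.

**PROOF:** Put $G_i=\sum_{l\le i}n_l\|\Delta_l\|$. For large $i$ the term $o(b_i)$ is at most $b_i/8$, so

$$G_{i+1}\le\Big(1+\frac{n_{i+1}}{8N_i}\Big)G_i+n_{i+1}(N_i^{-1/2}+\zeta_i).$$

Since $1+x/8\le(1+x)^{1/4}$ on $[0,1]$, the first factor is eventually at most $(N_{i+1}/N_i)^{1/4}$. Thus there is an a.s. finite variable $G$ such that, for all $i$,

$$N_i^{-1/4}G_i\le G+\sum_{l<i}n_{l+1}N_{l+1}^{-1/4}(N_l^{-1/2}+\zeta_l).$$

The ratios $N_{l+1}/N_l$ are bounded, and comparison with an integral gives

$$\sum_{l\le i}n_lN_l^{-u}\le N_i^{1-u}/(1-u),\qquad 0\le u<1. \tag{a.10}$$

So the sum over $l<i$ is $O(i^qN_i^{3/4-a})$ a.s. in case (i), and has mean $O(N_i^{1/4})$ in case (ii). Both claims follow from $b_i=G_i/N_i+N_i^{-1/2}$. ∎

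**PROOF OF THEOREM 3.3:** Under (a), use Lemma A.4(i). Under (b), use (a.9) with $J$ so large that $s(1-5/(2^J+4))>1/2$. Then $\|(I-P_{k_i})\theta_o\|=o(N_i^{-1/2})$. In either case, a.s. for large $i$,

$$\|\bar c_i-\hat x_i-\theta_o\|\le\rho_i+\|\bar U_i\|/\mu\le o(b_i)+C(\|\bar U_i\|+N_i^{-1/2}).$$

By (a.5) and Lemma A.3(i), both parts of Lemma A.5 apply. They give $b_i=O_P(N_i^{-1/2})$ and $b_i=O(iN_i^{-1/2})$ a.s.

In particular, $\|\bar c_i-\hat x_i-\theta_o\|=o(1/i)$ a.s. So for large $i$ the point $\bar c_i-\hat x_i$ lies in $\Theta$, and its score in Step 5 is at most $1/i$. There is then no reset, and $c_{i+1}=\bar c_i-\hat x_i$.

By Lemma A.3(ii) and E.4(2), the sequence $N_i^{1/2}A^{-1}\bar U_i$ is tight. Since $I-P_k\to0$ uniformly on compact sets, the last term in (a.9) is $o_P(N_i^{-1/2})$. Hence $\rho_i=o_P(N_i^{-1/2})$ in both cases. This says that

$$c_{i+1}-\theta_o=-A^{-1}\bar U_i+o_P(N_i^{-1/2}).$$

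Lemma A.3(ii) and (a.1) complete the proof. ∎

**PROOF OF THEOREM 4.1:** (i) Let $0<a<s$, and choose $J$ with $s(1-5/(2^J+4))>a$. By (a.5), (a.9) and Lemma A.3(i), $\|\Delta_{i+1}\|\le o(b_i)+O(N_i^{-a})$ a.s. Lemma A.5(i) shows that $b_i$ and $\|\Delta_{i+1}\|$ are $O(N_i^{-a})$ a.s. Now use (a.1).

(ii) Apply (i) with $a=s/(1+\gamma)$. Then $\|M(c_l)-A\Delta_l\|=O(N_l^{-s})$, and (a.10) gives $\|\bar R_i\|=O(N_i^{-s})$ a.s.

Put $q_o=\log_2(3\kappa)$, and fix $q\ge3$ with $q\gamma>q_o$. For large $i$, let $J_i$ be the largest $J$ such that $p_i^{1/(2^J+4)}\ge i^q$. Then $2^{J_i}\le\log p_i\le i$, so $J_i\le i$ and $(3\kappa)^{J_i}\le i^{q_o}$. Increasing $J$ by one at most halves $\log\lambda$, so $i^q\le\lambda_i\le i^{2q}$. It follows that

$$k_i\ge N_i\,i^{-10q-5}-2,\qquad (3\kappa)^{J_i}\varepsilon_i=O\big(i^{q_o}(b_i^\gamma+i^{-q\gamma})\big)\to0\quad a.s.$$

Lemma A.4(ii), Lemma A.3(i) and (a.5) now give

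$$\|\Delta_{i+1}\|\le o(b_i)+O(i^{q_o+10q+5}N_i^{-s})\quad a.s.$$

Apply Lemma A.5(i), and recall that $i\sim(\log N_i)^2$. ∎

**PROOF OF THEOREM 4.2:** We first construct a real polynomial $f$ with $f(0)=0$ that maps the unit circle into $D$. Take $F\subset D$ as in Definition 3.2. By adjoining its reflection, we may assume that $F$ is symmetric about the real axis. Let $\hat F$ be the complement of the unbounded component of $\mathbb C\setminus F$, and let $\Omega$ be the component of the interior of $\hat F$ that contains $0$. Then $\Omega$ is bounded and symmetric, and $\partial\Omega\subset F$. It is simply connected, because $\mathbb C\setminus\hat F$ is connected.

Let $\varphi$ be the Riemann map of the unit disc onto $\Omega$ with $\varphi(0)=0$ and $\varphi'(0)>0$. By uniqueness, its Taylor coefficients are real. The set $\Omega\setminus D=\bar\Omega\setminus D$ is compact. So for some $\varrho<1$, $\varphi(\varrho z)\in D$ whenever $|z|=1$. A Taylor polynomial of $\varphi(\varrho z)$ of sufficiently high degree $\ell$ serves as $f$. Write $f(z)=zg(z)$.

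Next we choose the mapping at random. For $j\ge0$, let $H^{(j)}=\operatorname{span}(e_l:2^j\le l<2^{j+1})$. Let $T_j$ be Haar distributed on the orthogonal group of $H^{(j)}$, with the $T_j$ independent of each other and of $(\xi,\{Z_t\})$. Put

$$T=\bigoplus_jT_j,\qquad \alpha_j=(\delta_{2^{j+1}}^2-\delta_{2^{j+2}}^2)^{1/2},\qquad w=\sum_j\alpha_je_{2^j},\qquad \theta_o=T^{-1}w,\qquad A=f(T).$$

The spectral mapping theorem gives $\operatorname{spec}(A)\subset D$. Also $\|\theta_o\|=\delta_2<B$. For $2^j\le k<2^{j+1}$,

$$\|\theta_o-P_k\theta_o\|^2\le\sum_{l\ge j}\alpha_l^2=\delta_{2^{j+1}}^2\le\delta_k^2 .$$

Since $M(\theta)=g(T)(T\theta-w)$, each value of $M$ can be computed with $\ell$ multiplications by $T$.

Fix $n$, put $\nu=\ell n+1$, and let $j(n)$ be the least $j$ with $2^j\ge4\nu$. Fix $j\ge j(n)$ and put $d=2^j$. Condition on $\xi$, $\{Z_t\}$ and all $T_l$ with $l\ne j$. Then $\hat\theta_n$ is determined by the images under $T_j$ of $\ell n$ successively chosen vectors. Append to these the projection of $\hat\theta_n$ onto $H^{(j)}$, and orthonormalize, inserting an arbitrary new direction whenever a vector is redundant. We obtain orthonormal $q_1,\dots,q_\nu\in H^{(j)}$ whose span contains that projection. Each $q_l$ is a function of $T_jq_1,\dots,T_jq_{l-1}$.

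By the invariance of Haar measure, given these earlier images, $T_jq_l$ is uniform on the unit sphere of their orthogonal complement. So $T_jq_1,\dots,T_jq_\nu$ is a uniformly distributed orthonormal frame, as in Theorem 3.1 of Dereziński, Epperly and Meyer (2026). The squared length of the projection of $T_j^{-1}e_{2^j}$ onto the span of the $q_l$ equals $\sum_l(T_jq_l,e_{2^j})^2$. It therefore has the law of $\chi^2_\nu/(\chi^2_\nu+\chi^2_{d-\nu})$, with independent chi-squares. Since $\nu\le d/4$, the probability that it exceeds $1/2$ is at most

$$E\exp\big[(\chi_\nu^2-\chi_{d-\nu}^2)/4\big]=2^{\nu/2}(2/3)^{(d-\nu)/2}\le(16/27)^{d/8}.$$

Outside this event, the component of $\hat\theta_n-\theta_o$ in $H^{(j)}$ has squared norm at least $\alpha_j^2/2$.

These probabilities are summable over all pairs $(n,j)$ with $j\ge j(n)$. Moreover $n<2^{j(n)}\le16\ell n$. Hence a.s., for large $n$,

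$$\|(I-P_n)(\hat\theta_n-\theta_o)\|^2\ge\tfrac12\sum_{j\ge j(n)}\alpha_j^2\ge\tfrac12\,\delta_{32\ell n}^2 .$$

By Fubini's theorem, this holds with probability one for some fixed value of $T$. Take $C_D=32\ell$. ∎

**PROOF OF COROLLARY 4.3:** Theorem 3.3 shows that (3) implies (2), and (2) implies (1) by E.4(2). Suppose that (3) fails. Given any procedure, apply Theorem 4.2 with $\delta_k=(B/2)k^{-1/2}$ and any errors satisfying E.3 and E.4 for every value of $\theta_o$, for instance i.i.d. centered Gaussian errors that are free of $\theta$. The resulting model belongs to the class, and $n^{1/2}\|(I-P_n)(\hat\theta_n-\theta_o)\|$ is a.s. eventually bounded below by a positive constant. Since $I-P_n\to0$ uniformly on compact sets, $n^{1/2}(\hat\theta_n-\theta_o)$ is not tight. So (1) fails. ∎

## REFERENCES

1. Brown, P.N. and Y. Saad (1990): "Hybrid Krylov Methods for Nonlinear Systems of Equations," *SIAM Journal on Scientific and Statistical Computing*, 11, 450-481.

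2. Cardot, H., P. Cénac and P.-A. Zitt (2013): "Efficient and Fast Estimation of the Geometric Median in Hilbert Spaces with an Averaged Stochastic Gradient Algorithm," *Bernoulli*, 19, 18-43.

3. Chen, C., E.N.W. Epperly, M.W. Mahoney, R.A. Meyer and J. Urschel (2026): "A New Angle on Matrix-Vector Complexity," arXiv:2611.31955.

4. Chen, M., H. Hong, Y. Luo and Z. Zhang (2026): "Online Learning with Semiparametric Stochastic Approximation," arXiv:2612.49820.

5. Chen, X. and H. White (1998): "Central Limit and Functional Central Limit Theorems for Hilbert-Valued Dependent Heterogeneous Arrays with Applications," *Econometric Theory*, 14, 260-284.

6. Chen, X. and H. White (2002): "Asymptotic Properties of Some Projection-based Robbins-Monro Procedures in a Hilbert Space," *Studies in Nonlinear Dynamics & Econometrics*, 6(1), Article 1.

7. Dereziński, M., E.N. Epperly and R.A. Meyer (2026): "The Matrix-Vector Complexity of $Ax=b$," arXiv:2602.04842.

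8. Evans, G.W. and S. Honkapohja (2001): *Learning and Expectations in Macroeconomics*. Princeton: Princeton University Press.

9. Even-Dar, E., S. Mannor and Y. Mansour (2006): "Action Elimination and Stopping Conditions for the Multi-Armed Bandit and Reinforcement Learning Problems," *Journal of Machine Learning Research*, 7, 1079-1105.

10. Flaxman, A.D., A.T. Kalai and H.B. McMahan (2005): "Online Convex Optimization in the Bandit Setting: Gradient Descent without a Gradient," *Proceedings of the Sixteenth ACM-SIAM Symposium on Discrete Algorithms*, 385-394.

11. Halikias, D., M.E. Hochstenbach and A. Townsend (2026): "Transpose-Free Linear Algebra," arXiv:2606.01335.

12. Lai, T.L. and H. Robbins (1979): "Adaptive Design and Stochastic Approximation," *Annals of Statistics*, 7, 1196-1221.

13. Marcet, A. and T.J. Sargent (1989): "Convergence of Least Squares Learning Mechanisms in Self-Referential Linear Stochastic Models," *Journal of Economic Theory*, 48, 337-368.

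14. Mou, W., K. Khamaru, M.J. Wainwright, P.L. Bartlett and M.I. Jordan (2022): "Optimal Variance-Reduced Stochastic Approximation in Banach Spaces," arXiv:2201.08518.

15. Nemirovsky, A.S. and D.B. Yudin (1983): *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley.

16. Nevanlinna, O. (1993): *Convergence of Iterations for Linear Equations*. Basel: Birkhäuser.

17. Nixdorf, R. (1984): "An Invariance Principle for a Finite Dimensional Stochastic Approximation Method in a Hilbert Space," *Journal of Multivariate Analysis*, 15, 252-260.

18. Robbins, H. and S. Monro (1951): "A Stochastic Approximation Method," *Annals of Mathematical Statistics*, 22, 400-407.

19. Rudin, W. (1991): *Functional Analysis*, 2nd ed. New York: McGraw-Hill.

20. Ruppert, D. (1985): "A Newton-Raphson Version of the Multivariate Robbins-Monro Procedure," *Annals of Statistics*, 13, 236-245.

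21. Shamir, O. (2013): "On the Complexity of Bandit and Derivative-Free Stochastic Convex Optimization," *Proceedings of the 26th Conference on Learning Theory*, 3-24.

22. Walk, H. (1977): "An Invariance Principle for the Robbins-Monro Process in a Hilbert Space," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 39, 135-150.

23. Wei, C.Z. (1987): "Multivariate Adaptive Stochastic Approximation," *Annals of Statistics*, 15, 1115-1130.

24. Yin, G. and Y.M. Zhu (1990): "On H-Valued Robbins-Monro Processes," *Journal of Multivariate Analysis*, 34, 116-140.

25. Zhang, T. and N. Simon (2022): "A Sieve Stochastic Gradient Descent Estimator for Online Nonparametric Regression in Sobolev Ellipsoids," *Annals of Statistics*, 50, 2848-2871.
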